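# When Do Purifier Networks Exist? Feature Purification and Injective One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative inference, a Fusion Center (FC) predicts from features reported by many agents, some of them compromised. Liu et al. (2022) recover the true features by optimization when a leverage constant exceeds 1/2, and they doubt that a purifier network could be trained for the task. We show that, for linear feature models and up to quasi-polynomial changes in size, the existence of such networks is a cryptographic question. We embed any injective Boolean circuit of size $n$ into one fixed real subspace with $2^{O(\log^8 n)}$ agents, so that undoing the corruption of $q$ agents inverts the circuit. The leverage constant stays above $1/2-o(1)$ even for $q^C$ agents, for any constant $C$. Hence all identifiable linear models have quasi-polynomial-size purifiers if and only if all injective circuits have quasi-polynomial-size inverters. If quasi-polynomially secure injective one-way functions exist, there is a fixed model on which linear programming corrects $(1-o(1))q$ agents, while $q$ agents reduce every quasi-polynomial-size classifier to chance, however it was trained.

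## 1 Introduction

Collaborative inference combines the features of many sensors at a Fusion Center. When an attacker controls a few sensors, the FC must rely on redundancy among the features. CoPur (Liu et al., 2022) captures this redundancy with an AutoEncoder and seeks the valid feature vector closest to the received one in the $\ell_{2,1}$ norm. With $q$ compromised agents, the minimizer is correct whenever the leverage constant $c_q$ of the decoder's last layer exceeds 1/2.

That condition belongs to one particular program. In a linear model the features are already determined when $c_{2q}>0$, and one might expect learning to close the gap. The model is fixed before deployment, so the FC can spend any amount of offline effort on a *purifier network* for that one model.

Liu et al. doubt that such a network can be learned, because the corruption patterns are numerous and their values unbounded. Neither is an obstacle by itself (Proposition 1). Nor does the NP-hardness of sparse recovery settle the matter, since it lets the matrix change with the input. We therefore ask: *If a fixed model has enough redundancy to identify the true features, is there a small network that finds them? Can it tolerate more agents than the leverage constant certifies?*

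**Technical Contributions**: Our results concern linear models with one number per agent.

- We embed every injective circuit into a fixed feature model of quasi-polynomial size whose leverage constant is at least $1/2-o(1)$ (Theorem 1). This result is unconditional.
- We prove that purifying all identifiable models is equivalent to inverting all injective circuits, with quasi-polynomial size on both sides. Models arbitrarily close to the CoPur condition already carry the full difficulty (Theorem 2).
- We prove a matching equivalence for sampled data. If injective one-way functions secure against quasi-polynomial circuits exist, then on some fixed models no such circuit can exceed the certified tolerance by a factor $1+\epsilon$, even to predict one linear label (Theorem 3).

## 2 Collaborative inference with a fixed feature model

This section gives the setting, the attacks, and our construction.

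### 2.1 System setting

There are $M$ agents, each reporting one number. The true feature vector $\boldsymbol l$ lies in the range of a rational matrix $\boldsymbol W$ of full column rank. This is the case of CoPur with blocks of size one and an exact linear AutoEncoder, so lower bounds here also apply to its general setting.

The leverage constant (Flores, 2015) is

$$c_j(\boldsymbol W)=\min_{|J|\le j}\ \min_{\boldsymbol 0\ne \boldsymbol v\in \mathrm{Range}(\boldsymbol W)}\frac{\|\boldsymbol v_{J^c}\|_1}{\|\boldsymbol v\|_1}.\tag{1}$$

The FC receives a vector $\boldsymbol h$ that differs from $\boldsymbol l$ in at most $q$ entries. If $c_{2q}>0$, then $\boldsymbol h$ determines $\boldsymbol l$, and we call the model *identifiable*. If $c_q>1/2$, then $\boldsymbol l$ is the unique solution of the linear program

$$\min_{\boldsymbol l'\in\mathrm{Range}(\boldsymbol W)}\|\boldsymbol h-\boldsymbol l'\|_1.\tag{2}$$

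### 2.2 Threat model

A defense is a Boolean circuit that may depend arbitrarily on $\boldsymbol W$, $q$, and the distribution of data and attacks. This covers finite-precision neural networks and iterative solvers with unlimited preprocessing. A size is *quasi-polynomial* in $N$ if it is at most $2^{(\log N)^{O(1)}}$.

**Threat model I (worst-case attack):** Let $N$ be at least the encoding length of $\boldsymbol W$. A *purifier for* $(\boldsymbol W,q,N)$ must return $\boldsymbol l$ from every rational $\boldsymbol h$ as above with encoding length at most $N$.

**Threat model II (sampled attack):** All objects are indexed by a parameter $\kappa$. *Efficient* means of size quasi-polynomial in $\kappa$, and *negligible* means eventually below the reciprocal of every such bound. A *task* consists of an efficiently encoded $\boldsymbol W$, a budget $q$, and an efficient sampler of pairs $(\boldsymbol l,\boldsymbol h)$.

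In the same terms, an *injective one-way function* is an efficient injective circuit $g$, with an efficient sampler of inputs $x$, such that every efficient circuit finds $x$ from $g(x)$ with negligible probability. Any subexponentially secure one-way permutation is an example.

### 2.3 Building a feature model from a circuit

Fix an integer $C\ge2$. Let $f$ be an injective NAND circuit with $n=2^d$ wires, each an input or the result of a gate, and with distinct output wires. Any circuit can be brought to this form with a constant-factor increase in size. Throughout, $n$ is large in terms of $C$. Set

$$m=3d,\qquad r=m^4,\qquad p\text{ a prime in }[2^{2m^2},2^{2m^2+1}],\qquad q=\tbinom m2p^{m-2},\qquad R=q^{C+1}.$$

**Step 1: polynomials.** Index the wires by $\{0,1\}^d$. Split the variables $X_1,\dots,X_m$ into three groups $U,U',U''$ of size $d$. Let $\mathrm{eq},\mathrm{gate},\mathrm{out},\mathrm{first}$ be the multilinear polynomials over $\mathbb F_p$ that indicate, on Boolean inputs, that two wires coincide, that the third wire is the NAND gate of the first two, that a wire is an output, and that a wire is the first input.

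Consider tuples $F=(A,A',A'',O,B,(Q_{k,i})_{k\le6,\,i\le m})$ of polynomials with the following *degree limits*:

- $A(U)$, $A'(U')$, $A''(U'')$ and $O(U)$ are multilinear in the indicated variables and do not involve the others.
- $B$ is constant.
- $Q_{k,i}$ has degree at most 1 in each of $X_1,\dots,X_{i-1}$, degree 0 in $X_i$, and degree at most 2 in each later variable.

Put

$$\begin{aligned}
G_1&=A(A-1), & G_2&=\mathrm{eq}(U,U')(A-A'),\\
G_3&=\mathrm{eq}(U,U'')(A-A''), & G_4&=\mathrm{gate}(U,U',U'')(A''-1+AA'),\\
G_5&=O-\mathrm{out}(U)A, & G_6&=\mathrm{first}(U)(A-B),
\end{aligned}$$

and impose

$$G_k=\sum_{i=1}^m(X_i^2-X_i)\,Q_{k,i},\qquad k=1,\dots,6.\tag{3}$$

Both sides have degree at most 2 in each variable. The solutions correspond exactly to the inputs $x$ of $f$ (Lemma 1). We write them as $F_x$, with $O$-component $O_x$.

**Step 2: faces and symbols.** Let $Z$ be a new indeterminate. A *face* leaves zero, one or two variables free, and fixes each other variable to

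$$X_i=(Z-z_i)^r,\qquad z_i\in\mathbb F_p.\tag{4}$$

We call these faces *points*, *lines* and *planes*. There are $q$ planes.

A *symbol* of a face is a tuple with the same components as $F$, each a polynomial in the free variables over $\mathbb F_p[Z]$. It must obey the degree limits in the free variables, have $Z$-degree at most $2r$ times the number of fixed variables, and satisfy Eq. 3 on the face. Fixing one more variable *restricts* a symbol to a symbol of the smaller face. Each $F_x$ restricts to a symbol of every face.

**Step 3: agents.** Give each symbol $a$ of each plane $\Pi$ a real weight $w_\Pi(a)$. Summing over the symbols with a given restriction induces weights on each line of $\Pi$. Call $\boldsymbol w$ *consistent* if all planes through a line induce the same weights on it. This is a linear condition.

Let $\sigma_\Pi(o)$ be the total weight of the symbols of $\Pi$ whose $O$-component is $o$. We take $\boldsymbol W$ to be a basis of

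$$\Big\{\big(\boldsymbol w,\ \underbrace{\boldsymbol\sigma/R,\dots,\boldsymbol\sigma/R}_{R\text{ copies}}\big):\ \boldsymbol w\text{ consistent}\Big\}.\tag{5}$$

The entries of $\boldsymbol w$ belong to *main agents*, and the others to *output agents*.

The feature vector $\boldsymbol l(x)$ puts weight 1 on the restriction of $F_x$ to each plane, and weight 0 on all other symbols. In the attack, the $q$ main agents holding a 1 report 0. The result depends only on $f(x)$, and we write it as $\boldsymbol h(f(x))$.

## 3 Theoretical analysis

We begin with models that satisfy the CoPur condition and then turn to the construction. All proofs are in Section A of the supplemental material.

### 3.1 Above the threshold

The following is a routine instance of algorithm unrolling (Gregor & LeCun, 2010), included for comparison.

**Proposition 1. (Purifier networks when $c_q>1/2$)** Suppose $c_q(\boldsymbol W)>1/2$. For every $t\ge1$, some ReLU network of width $O(M)$ and depth $t+O(1)$ recovers each $\boldsymbol l\in\mathrm{Range}(\boldsymbol W)\cap[-1,1]^M$ from $q$ arbitrary real corruptions, with $\ell_1$ error at most $M/((2c_q-1)\sqrt t)$.

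For rational inputs, Eq. 2 also gives an exact purifier of polynomial size.

### 3.2 At the threshold

**Theorem 1. (Every injective circuit is a purification problem)** Fix $C\ge2$, and let $f$ be an injective circuit with $n$ wires as in Section 2.3. The model in Eq. 5 has $M=2^{O(\log^8n)}$ agents and satisfies

$$c_j(\boldsymbol W)\ \ge\ 1-\frac12\min\Big\{1,\frac jq\Big\}-\frac1n\qquad\text{for all }j\le q^C.\tag{6}$$

Moreover:

1. The matrix $\boldsymbol W$ and the maps $x\mapsto\boldsymbol l(x)$, $\boldsymbol l(x)\mapsto x$ and $f(x)\mapsto\boldsymbol h(f(x))$ are computable in time $2^{O(\log^8n)}$.
2. The vector $\boldsymbol l(x)$ lies in $\mathrm{Range}(\boldsymbol W)\cap[0,1]^M$, and $\boldsymbol h(f(x))$ is obtained from it by changing $q$ ones to zeros.
3. A linear functional $\lambda$, with coefficients of size at most $1/q$, satisfies $\lambda(\boldsymbol l(x))=(-1)^{x_1}$.

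Sections A.2–A.4 give the proof. We show that nearly all large entries of a consistent $\boldsymbol w$ come from true computations of $f$. Since $f$ is injective, these entries rarely share an output agent, so they cannot cancel one another in $\boldsymbol\sigma$. Each must either appear in $\boldsymbol\sigma$ or be cancelled by an equal mass of small entries. In both cases the large entries hold at most about half of the total mass.

**Remark 1.** By Eq. 6, linear programming corrects any $j<(1-2/n)q$ agents. Exhaustive search corrects any $j\le q^C/2$ agents, even with added dense noise $\boldsymbol\xi$. To see this, minimize $\|(\boldsymbol h-\hat{\boldsymbol l})_{J^c}\|_1$ over $|J|\le j$ and $\hat{\boldsymbol l}\in\mathrm{Range}(\boldsymbol W)$. Outside at most $2j$ entries, $\hat{\boldsymbol l}-\boldsymbol l$ has norm at most $2\|\boldsymbol\xi\|_1$. Hence $\|\hat{\boldsymbol l}-\boldsymbol l\|_1\le2\|\boldsymbol\xi\|_1/c_{2j}\le5\|\boldsymbol\xi\|_1$.

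### 3.3 Existence of purifier networks

**Theorem 2. (Purifiers under threat model I)** Fix $0<\epsilon<1/2$ and $C\ge2$. The following are equivalent.

- **(a)** All injective circuits of size $n$ have inverters of size quasi-polynomial in $n$.
- **(b)** All $(\boldsymbol W,q,N)$ with $c_{2q}>0$ have purifiers of size quasi-polynomial in $N$.
- **(c)** All $(\boldsymbol W,q,N)$ with $q\ge2$, $c_{\lfloor(1-\epsilon)q\rfloor}>1/2$ and $c_{q^C}\ge1/2-\epsilon$ have such purifiers.

The proof is in Section A.5. A defense might still hope to succeed on typical inputs, or to find the label without finding the features. The next theorem covers both possibilities.

**Theorem 3. (Robust prediction under threat model II)** Fix $C\ge2$. With the quasi-polynomial conventions of Section 2.2, the following are equivalent.

- **(a)** Injective one-way functions exist.
- **(b)** There is a task with $c_{2q}>0$ on which every efficient circuit recovers $\boldsymbol l$ with negligible probability.
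- **(c)** There is a task satisfying Eq. 6 with $M\ge q\ge n\ge\kappa$, in which features lie in $[0,1]$ and compromised agents report 0. Its label is an efficiently encoded linear functional $\lambda(\boldsymbol l)\in\{\pm1\}$. Every efficient circuit predicts the label from $\boldsymbol h$ with probability at most $1/2$ plus a negligible amount.

The proof is in Section A.6.

**Remark 2.** Under (a), the constant 1/2 is sharp for defenses with unlimited training. Every model with $c_q>1/2$ has a polynomial-size purifier, and some with $c_q\ge1/2-o(1)$ have no quasi-polynomial one. Approximate recovery fails too. In our tasks $\|\boldsymbol h-\boldsymbol l\|_1=q$, and by item 3 of Theorem 1 any estimate strictly closer to $\boldsymbol l$ reveals the label.

**Remark 3.** Let $\boldsymbol\Phi$ be a rational matrix with kernel $\mathrm{Range}(\boldsymbol W)$. Then $1-c_j$ is its null space constant. In our tasks $\boldsymbol e=\boldsymbol l-\boldsymbol h$ is a $q$-sparse 0/1 vector, and $\boldsymbol\Phi\boldsymbol e=-\boldsymbol\Phi\boldsymbol h$. So under (a), a fixed and stably invertible compressed sensing map over the reals is itself a one-way function.

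## 4 Related work and discussion

**Recovery guarantees.** Eq. 2 is the decoder of Candès & Tao (2005). Kekatos & Giannakis (2011) treat blocks, and Liu et al. (2022) treat nonlinear decoders and missing agents. These works give conditions under which particular programs succeed. Theorems 2 and 3 concern all small circuits.

**Variable matrix vs. fixed matrix.** Sparse recovery and computing the null space constant are NP-hard (Natarajan, 1995; Tillmann & Pfetsch, 2014). Recent work proves hardness of approximation for sparse vectors in subspaces (Bhattiprolu et al., 2024), subspace distortion (Bhattiprolu, 2026), and sparse least squares (Lin et al., 2026). In those problems the matrix is part of the input.

Zhang et al. (2014) use a fixed design, and Gupte et al. (2024) use lattice assumptions. Both concern noisy regression with ill-conditioned designs. Bruck & Naor (1990) prove hardness of decoding with preprocessing over finite fields, without a uniqueness promise. Kudria & Luo (2026) study uniqueness promises for lattices and finite-field codes. We know of no earlier equivalence between real sparse recovery and the inversion of injective functions.

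**Cryptographic limits on robustness.** Bubeck et al. (2019) and Degwekar et al. (2019) construct classification tasks on which robustness is computationally hard. The latter also derive one-way functions from such hardness, and theirs is the closest precedent for Theorem 3. Their tasks are built from pseudorandomness and modular codes. In ours, a real subspace supplies all the redundancy needed for recovery, the label is linear, and a linear program withstands almost the same attack budget.

**Sources of the techniques.** Step 1 is standard arithmetization (Babai et al., 1991; Ben-Sasson & Sudan, 2008). Consistent signed weights on local polynomials are the super-assignments of Dinur et al. (2003), who work over the integers. The first half of Lemma 2 adapts the lossless expanders of Kalev & Ta-Shma (2022). The sorting argument in Lemma 3 follows Berinde et al. (2008). The new steps are the substitution in Eq. 4, which places such an expander on every line and plane while keeping symbols short, and the $\ell_1$ analysis leading to Eq. 6.

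## 5 Conclusions

For linear feature models, and up to quasi-polynomial changes in size, purification is as hard as inverting injective functions. If suitably secure injective one-way functions exist, there are fixed models on which the tolerance certified by the leverage constant is asymptotically the most that any small network achieves. Whether the embedding can be made polynomial remains open.

# Supplemental Material

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* Clip $\boldsymbol h$ to $[-1,1]^M$ and call the result $\bar{\boldsymbol h}$. It still differs from $\boldsymbol l$ in at most $q$ entries. Let $\boldsymbol P$ be the orthogonal projection onto $\mathrm{Range}(\boldsymbol W)$, put $\mu=t^{-1/2}$, and iterate

$$\boldsymbol l_0=\boldsymbol 0,\qquad \boldsymbol l_{k+1}=\boldsymbol l_k+\boldsymbol P\,\mathrm{clip}_{[-\mu,\mu]}(\bar{\boldsymbol h}-\boldsymbol l_k).$$

Each step is a ReLU layer of width $O(M)$. The iteration is gradient descent with step $\mu$, within the subspace, on $\Psi(\boldsymbol v)=\sum_i\psi(\bar h_i-v_i)$. Here $\psi$ is the Huber function, which is convex, $1/\mu$-smooth, and satisfies $|u|-\mu/2\le\psi(u)\le|u|$.

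The standard bound $\Psi(\boldsymbol l_t)\le\Psi(\boldsymbol l)+\|\boldsymbol l\|_2^2/(2\mu t)$ gives

$$\|\bar{\boldsymbol h}-\boldsymbol l_t\|_1-\|\bar{\boldsymbol h}-\boldsymbol l\|_1\le M/\sqrt t.$$

By the triangle inequality and Eq. 1, the left side is at least $(2c_q-1)\|\boldsymbol l_t-\boldsymbol l\|_1$. □

### A.2 Two algebraic lemmas

**Lemma 1.** Over any field containing $\mathbb F_p$, the solutions of Eq. 3 that obey the degree limits are in bijection with the inputs $x$. The solution $F_x$ has coefficients in $\mathbb F_p$ and has $B=x_1$. Its component $O_x$ determines, and is determined by, $f(x)$.

*Proof.* Choose one of $1,X_i,X_i^2-X_i$ for each $i$ and multiply. These products form a basis of the polynomials of degree at most 2 in each variable. Such a polynomial vanishes on $\{0,1\}^m$ exactly when every basis element in its expansion has a factor $X_i^2-X_i$. Group the terms by the first such factor. This shows that Eq. 3 is solvable exactly when each $G_k$ vanishes on $\{0,1\}^m$, and that the $Q_{k,i}$ are then unique.

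The vanishing of $G_1,\dots,G_4$ says that $A,A',A''$ extend one Boolean table that respects every gate. This is the table of wire values of a unique input $x$. Then $G_5$ makes $O$ the multilinear extension of the table equal to $f(x)$ on the output wires and 0 elsewhere, and $G_6$ gives $B=x_1$. □

From now on, let $\beta=2^{-m^2}$, $s=2q^{C+1}$ and $D=2rm$. Since $\log(s/\beta)=O(Cm^3)$ and $r=m^4$, for large $m$ we have

$$D<p,\qquad (rD+1)\,s/\beta<2^r,\qquad 3\cdot2^m\,rD\le\beta p.\tag{7}$$

**Lemma 2. (Restriction rarely merges)** Let $T$ be a set of at most $s/\beta$ tuples of a common length $t\le2^m$. Suppose their entries lie in $\mathbb F_p[Z][X]$, with $X$-degree at most 2 and $Z$-degree at most $D$. Let $\pi_y$ substitute $X=(Z-y)^r$. For uniform $y\in\mathbb F_p$,

$$\mathbb E_y\big[\,|T|-|\pi_yT|\,\big]\le\beta|T|.$$

*Proof.* **A)** Let $\mathcal P\subset\mathbb F_p[Z]$ be a nonempty set of at most $s/\beta$ polynomials of degree at most $D$. We claim that some $g\in\mathcal P$ differs modulo $(Z-y)^r$ from every other member, for all but $rD$ values of $y$.

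For multilinear $P\in\mathbb F_p[Y_0,\dots,Y_{r-1}]$, write $P[g]=P(g,g',\dots,g^{(r-1)})$. This has degree at most $rD$. By Eq. 7, requiring $P[g]=0$ for all $g\in\mathcal P$ imposes fewer than $2^r$ linear conditions. So there is a nonzero solution, and it cannot be constant.

Choose a solution whose last variable $Y_j$ has the least index. Write $P=P_0+Y_jP_1$, where $P_0,P_1$ involve only earlier variables and $P_1\ne0$. By minimality, $P_1[g]\ne0$ for some $g\in\mathcal P$.

Let $y$ not be a root of $P_1[g]$. Suppose that $\tilde g\in\mathcal P\setminus\{g\}$ and that $\tilde g-g$ vanishes at $y$ to order $k\ge r$. Since $k\le D<p$, the $i$-th derivative of $\tilde g-g$ vanishes there to order exactly $k-i$ for each $i\le j$. Hence

$$0=P[\tilde g]-P[g]\equiv(\tilde g^{(j)}-g^{(j)})\,P_1[g]\pmod{(Z-y)^{k-j+1}}.$$

The right side vanishes to order exactly $k-j$, a contradiction. This proves the claim.

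**B)** Assume $T$ is nonempty. List the $3t$ coefficient positions, entry by entry, in increasing powers of $X$. Apply the claim to the coefficients in the first position, and keep only the tuples having the selected coefficient. Repeat at each later position, until one tuple $a$ remains. At most $3t\cdot rD\le\beta p$ values of $y$ are excluded along the way.

Take any other value of $y$ and any $a'\in T\setminus\{a\}$. Suppose they first differ in the coefficient of $X^e$ in some entry, where $a$ has $g$ and $a'$ has $\tilde g$. The tuple $a'$ was still present at that stage, so $\tilde g\not\equiv g$ modulo $(Z-y)^r$. That entry of $\pi_ya'-\pi_ya$ is congruent to $(\tilde g-g)(Z-y)^{re}$ modulo $(Z-y)^{r(e+1)}$, so it is nonzero.

Thus $a$ shares its image with probability at most $\beta$. Remove $a$ and apply induction on $|T|$. □

Lemma 2 also applies when the entries contain other variables, by treating their coefficients as separate entries. We will often use that $|T|-|\pi T|$ is nondecreasing in $T$, for any map $\pi$.

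### A.3 Heavy symbols

Fix a nonzero consistent $\boldsymbol w$, scaled so that $\|\boldsymbol w\|_1=q$. It induces weights $w_\phi$ on every face $\phi$. These are well defined at points because any two lines through a point lie in a common plane. Restriction does not increase the $\ell_1$ norm.

Let $\tau_0=q^{-C}$. For $\tau\ge\tau_0$, define the set of *heavy* symbols

$$H(\phi)=\{a:|w_\phi(a)|>\tau\}.$$

It has at most $q/\tau_0=s/2$ elements.

An *incidence* $(\phi,\phi')$ is a line or plane $\phi$ together with a face $\phi'$ obtained by fixing one more variable. *Match* $a\in H(\phi)$ with $b\in H(\phi')$ if $a$ is the only heavy symbol restricting to $b$. This is a partial bijection. Let $\Delta(\phi,\phi')$ be the number of unmatched heavy symbols on the two faces.

The *type* of an incidence records which variables are free in $\phi$ and in $\phi'$. There are $m^2$ types. Let $\delta(\tau)$ be the sum, over types, of the mean of $\Delta$ on a uniformly random incidence of that type.

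**Lemma 3. (Few unmatched symbols)** We have $\int_{\tau_0}^\infty\delta(\tau)\,d\tau\le4\beta m^4$.

*Proof.* Fix $\phi$ and one of its free variables. Let $\phi_y$ be the face that sets this variable to $(Z-y)^r$, and let $\pi_y$ be the restriction. Order the symbols of $\phi$ by decreasing $|w_\phi|$, and call the first symbol in each fiber of $\pi_y$ its *leader*.

Let $S_y=H(\phi_y)\cup\pi_yH(\phi)$, taken at level $\tau_0$, so that $|S_y|\le s$. Call a symbol *extra* if it restricts into $S_y$ and is not a leader. We claim that every initial segment $T$ of the order has at most $2\beta|T|$ extra symbols in expectation over $y$.

- If $|T|\le s/\beta$, then $T$ has $|T|-|\pi_yT|$ non-leaders, and Lemma 2 applies.
- Otherwise, take any $T'\subset T$ of size $s/\beta$. At most $s+|T'|-|\pi_yT'|$ of its members restrict into $S_y$, and this has mean at most $2\beta|T'|$. Average over $T'$.

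Summation by parts now bounds the expected absolute weight of the extra symbols by $2\beta\|w_\phi\|_1$.

Consider $b\in S_y$, with leader $a$, and let $\rho$ be the absolute weight of the non-leaders in its fiber. Then $|w_\phi(a)|$ and $|w_{\phi_y}(b)|$ differ by at most $\rho$. If no non-leader is heavy, $b$ and its fiber contribute at most 1 to $\Delta$, and only when $\tau$ lies between these two numbers. If $k\ge1$ non-leaders are heavy, they contribute at most $k+2\le3k$. The integral of the contribution is therefore at most $4\rho$.

Fibers outside $S_y$ contribute nothing, so

$$\int_{\tau_0}^\infty\mathbb E_y\,\Delta(\phi,\phi_y)\,d\tau\le8\beta\|w_\phi\|_1.$$

Over planes with given free variables, the mean of $\|w_\phi\|_1$ is at most $q/p^{m-2}\le m^2/2$. The same bound follows for lines. Sum over the $m^2$ types. □

Let $\nu_0(\tau)$ and $\nu_2(\tau)$ be the means of $|H|$ over points and over planes. Let $O(H(\phi))$ be the set of $O$-components of the heavy symbols, and put

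$$\mathrm{col}(\phi)=|H(\phi)|-|O(H(\phi))|.$$

**Lemma 4. (Heavy symbols rarely share an output)** Let $L=(2m)^{2m}$. For every $\tau\ge\tau_0$,

$$\mathbb E_\Pi\,\mathrm{col}(\Pi)\le(L+1)\,\delta(\tau)+m\beta\,\nu_0(\tau).$$

*Proof.* Independently for each $i$, draw a uniform triple $z_i^1,z_i^2,z_i^3$ of distinct field elements, and an independent uniform $z_i^0$. An index $u\in\{0,1,2,3,*\}^m$ with at most two stars names a face: starred variables are free, and the others are fixed using $z_i^{u_i}$. Write $z^0$ and $z^1$ for the points with indices $(0,\dots,0)$ and $(1,\dots,1)$.

**A) Few symbols get stuck.** A *walk* is a sequence of indices starting at $(0,\dots,0)$, in which each step creates or fills one star. A symbol in $H(z^0)$ follows a walk through the matchings, unless it is unmatched at some step. Say that it *survives* if it can follow every walk of length at most $2m$.

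Following a walk is injective. So the number of symbols stuck at the last step of a given walk is at most the value of $\Delta$ at that step. That incidence is uniform within its type. Each index has at most $m+3$ neighbors, so there are at most $L$ walks. The expected number of non-survivors is thus at most $L\delta(\tau)$.

**B) A survivor defines a table.** Fix a survivor. A *move in direction* $i$ goes from a point up to its line in direction $i$, and then down to a chosen point of that line.

After at most $m-2$ moves, two further moves in different directions commute. Indeed, go up two steps to the plane spanned by these directions, reaching a symbol $a$. Every two-step descent from $a$ succeeds. Hence the restriction of $a$ to each indexed line of the plane is matched with its restriction to each indexed point of that line. Both orders of the two moves therefore pass only through restrictions of $a$, and end at the same symbol.

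For $u\in\{0,1,2,3\}^m$, let $\Gamma(u)$ be the symbol reached by moving once in each direction $i$, to coordinate $u_i$. By adjacent transpositions, the order of the moves does not matter. Taking direction $i$ last shows that the four values of $\Gamma$ on any line in direction $i$ are matched with one symbol of that line. In particular, every move carries values of $\Gamma$ to values of $\Gamma$.

**C) The table is a computation of $f$.** Work over the field $\mathbb F_p(Z)$. For each $i$, the nodes $(Z-z_i^k)^r$ with $k=1,2,3$ are distinct. Let $F$ interpolate $\Gamma$ on $\{1,2,3\}^m$, with degree at most 2 in each variable.

Along each line, $\Gamma$ agrees with a symbol. So the coefficient of a power of $X_i$ forbidden by the degree limits vanishes on the grid of the other variables, and is zero. Thus $F$ obeys the degree limits. Induction on the number of zeros in $u$ shows that $F$ agrees with $\Gamma$ on all of $\{0,1,2,3\}^m$.

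Point symbols satisfy Eq. 3. Both sides of Eq. 3 have degree at most 2 in each variable, so $F$ satisfies it identically. By Lemma 1, $F=F_x$ for some $x$, and the survivor is $F_x(z^0)$.

**D) Counting collisions.** Define a list $\mathcal X$ without reference to $z^0$. From each symbol of $H(z^1)$, try to build a table on $\{1,2,3\}^m$ by moving in directions $1,\dots,m$ in order. If this succeeds and gives the table of some $F_x$, add that $x$ to $\mathcal X$. The table determines $x$, so $|\mathcal X|\le|H(z^1)|$. By B) and C), every survivor is $F_x(z^0)$ for some $x\in\mathcal X$.

Since $f$ is injective, the polynomials $O_x$ with $x\in\mathcal X$ are distinct. The point $z^0$ is independent of $\mathcal X$. Applying Lemma 2 to one variable at a time gives

$$\mathbb E\big[\,|\mathcal X|-|\{O_x(z^0):x\in\mathcal X\}|\,\big]\le m\beta\,\nu_0(\tau).$$

Together with A), this yields $\mathbb E\,\mathrm{col}(z^0)\le L\delta(\tau)+m\beta\nu_0(\tau)$.

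Finally, descend from a uniform plane $\Pi$ through a random line $\phi$ to a random point $z$. All but $\Delta(\Pi,\phi)+\Delta(\phi,z)$ heavy symbols of $\Pi$ restrict injectively into $H(z)$, and equal $O$-components remain equal. Hence

$$\mathrm{col}(\Pi)\le\Delta(\Pi,\phi)+\Delta(\phi,z)+\mathrm{col}(z).$$

Taking expectations completes the proof. □

### A.4 Proof of Theorem 1

*Proof.* **A) Size and maps.** A plane symbol is described by at most $9(6m+5)(D+1)$ field elements, which is $O(m^8)$ bits. Also $\log(qR)=O(Cm^3)$. So $M=2^{O(m^8)}$. Enumeration and Gaussian elimination produce $\boldsymbol W$ in time $2^{O(m^8)}$.

Evaluation and interpolation give the three maps in item 1, using Lemma 1. Item 2 holds because the restrictions of $F_x$ are consistent. For item 3, give a main agent coefficient $1/q$ if its symbol has $B=0$, and $-1/q$ otherwise. Give output agents coefficient 0.

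It remains to prove Eq. 6. Let $\boldsymbol v$ be a nonzero vector in Eq. 5. Its main part $\boldsymbol w$ is nonzero, and we scale it as in Section A.3. Then $\|\boldsymbol v\|_1=q+\|\boldsymbol\sigma\|_1\ge q$.

**B) Heavy symbols hold at most about half the mass.** Fix a plane $\Pi$ and an output $o$, and let $a$ range over the symbols with that output. The triangle inequality gives

$$2\max_a|w_\Pi(a)|\le|\sigma_\Pi(o)|+\sum_a|w_\Pi(a)|.$$

Summing over $(\Pi,o)$,

$$\sum_\Pi\int_{\tau_0}^\infty|O(H(\Pi))|\,d\tau\le\tfrac12\|\boldsymbol v\|_1.$$

A uniform point of a uniform plane is uniform, so $\int_{\tau_0}^\infty\nu_0\,d\tau\le\mathbb E_\Pi\|w_\Pi\|_1=1$. Lemmas 3 and 4 now give

$$q\int_{\tau_0}^\infty\nu_2\,d\tau\le\tfrac12\|\boldsymbol v\|_1+q\beta\big(4(L+1)m^4+m\big).\tag{8}$$

**C) Heavy symbols are evenly spread.** Across an incidence, $|H|$ changes by at most $\Delta$. Thus $|\nu_2-\nu_0|\le\delta$. Join two independent uniform points $z,z'$ by changing one coordinate at a time. This uses each line-to-point type twice, so

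$$\nu_0(1-\nu_0)_+\le\mathbb E|H(z)|\cdot\Pr[H(z')=\emptyset]\le\mathbb E\big||H(z)|-|H(z')|\big|\le2\delta.$$

Let $\theta=\min\{1,j/q\}$. For every $t\ge0$ we have $\min\{\theta,t\}\le\theta t+t(1-t)_+$. When $j\le q$, taking $t=\nu_0$ gives

$$\min\{j/q,\nu_2\}\le\theta\nu_2+4\delta.\tag{9}$$

When $j>q$, Eq. 9 is immediate.

**D) Conclusion.** Let $J$ be a set of at most $j\le q^C$ agents. Each output agent holds at most $q/R=q^{-C}$ in absolute value, so those in $J$ contribute at most 1. The main agents in $J$ contribute at most

$$j\tau_0+\int_{\tau_0}^\infty\min\{j,q\nu_2\}\,d\tau.$$

Since $j\tau_0\le1$, Eqs. 8 and 9 and Lemma 3 give

$$\frac{\|\boldsymbol v_J\|_1}{\|\boldsymbol v\|_1}\le\frac\theta2+\frac2q+\beta\big(4(L+5)m^4+m\big).$$

Here $L=2^{O(m\log m)}$ and $\beta=2^{-m^2}$. For large $m$, the last two terms total at most $2^{-m}\le1/n$. This proves Eq. 6. □

### A.5 Proof of Theorem 2

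*Proof.* **(a) ⇒ (b).** Call $(\boldsymbol l,\boldsymbol h)$ *valid* if $\boldsymbol l\in\mathrm{Range}(\boldsymbol W)$, the vector $\boldsymbol h$ has encoding length at most $N$, and the two differ in at most $q$ entries. Since $c_{2q}>0$, a valid pair is determined by $\boldsymbol h$. The uncorrupted rows of $\boldsymbol W$ have full column rank, so $\boldsymbol l$ has encoding length polynomial in $N$.

Fix a canonical encoding of such pairs by strings of one length. Let $g$ send the encoding of a valid pair to $(0,\boldsymbol h)$, and any other string $u$ to $(1,u)$, padded to a common length. This circuit is injective and has size polynomial in $N$. An inverter for $g$ gives a purifier.

**(b) ⇒ (c).** We have $c_{2q}\ge c_{q^C}>0$.

**(c) ⇒ (a).** Pad the given circuit $f$ until Theorem 1 applies and $2/n<\epsilon$. By Eq. 6, its model meets the conditions of (c), and we may take $N=2^{O(\log^8n)}$. Using the purifier for the middle step, compute

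$$f(x)\mapsto\boldsymbol h(f(x))\mapsto\boldsymbol l(x)\mapsto x.$$

The total size is quasi-polynomial in $n$. □

### A.6 Proof of Theorem 3

We use the theorem of Goldreich & Levin (1989) in the following form. Let $u\in\{0,1\}^k$ have any distribution, and let $\rho\in\{0,1\}^k$ be independent and uniform. Suppose a circuit of size $S$ predicts $\langle u,\rho\rangle\bmod2$ from $(g(u),\rho)$ with probability $1/2+\gamma$. Then a circuit of size $\mathrm{poly}(S,k,1/\gamma)$ finds $u$ from $g(u)$ with probability at least $1/\mathrm{poly}(k,1/\gamma)$.

Random bits used by the circuits below can be fixed by averaging.

*Proof.* **(a) ⇒ (c).** Given an injective one-way function $g$, define

$$f(b,u,\rho)=\big(g(u),\ \rho,\ b\oplus\langle u,\rho\rangle\big).$$

This circuit is injective and its first input is $b$. Pad it to $n\ge\kappa$ wires and apply Theorem 1. Draw $u$ from the sampler for $g$, draw $b$ and $\rho$ uniformly, and set $x=(b,u,\rho)$. The pair $(\boldsymbol l(x),\boldsymbol h(f(x)))$ is efficiently sampled, and its label is $(-1)^b$.

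Suppose an efficient circuit predicts the label with advantage $\gamma$. The last bit of $f(x)$ is uniform and independent of $(u,\rho)$. So, given $(g(u),\rho)$, we can draw that bit ourselves, form $\boldsymbol h$, and predict $b$. Adding the two bits predicts $\langle u,\rho\rangle$ with advantage $\gamma$. By the Goldreich–Levin theorem, $\gamma$ is negligible.

**(c) ⇒ (b).** Eq. 6 gives $c_{2q}>0$. Suppose an efficient circuit recovers $\boldsymbol l$ with probability $\gamma$. Success can be recognized, because $\boldsymbol l$ is the only vector in $\mathrm{Range}(\boldsymbol W)$ that differs from $\boldsymbol h$ in at most $q$ entries. Output its label on success and a random sign otherwise. This has accuracy $1/2+\gamma/2$, so $\gamma$ is negligible.

**(b) ⇒ (a).** Take the injective circuit $g$ from Section A.5, with inputs drawn by the task's sampler. Inverting $g$ recovers $\boldsymbol l$ from $\boldsymbol h$. □

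## B Limitations of this work

The embedding has quasi-polynomial size, so we do not derive hardness from one-way functions that are secure only against polynomial-size circuits. In our models, both $q$ and $q^C$ are a vanishing fraction of $M$. The compromised set depends on the sample, as the threat model of Liu et al. allows. A single fixed set could be built into the defense. Finally, the models are constructed for the proof. They rule out general guarantees below the threshold, but do not show that purification is hard for any particular trained AutoEncoder.
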